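# Limits of Adapting the Time Headway of a Vehicle Platoon to Lossy V2V Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vegamoor, Rathinam and Darbha bounded the spacing errors of a platoon uniformly in its length, and gave a time headway for each packet reception rate. We show that such a bound does not survive when each vehicle updates its headway from its own link. Let the links be independent Gilbert channels, let the headway vary over a range of width $\Delta$ according to a rule with finite memory, and let the leader cruise at speed $V$. For every controller that keeps the spacing errors within $E<V\Delta/2$, almost surely in the long run some vehicle exceeds $V$ by an amount linear in the platoon length $N$, and some vehicle slows to $2E/\Delta+O(1/N)$ or less. An idealized velocity-controlled follower attains both limits, the first up to a constant factor. For the usual three-gain law, with both extreme modes strictly string stable, the spacing errors themselves grow at least linearly in $N$. For the idealized follower, large speeds have an exponentially small probability, uniformly in $N$. This rate is sharp for monotone rules on bursty, unsynchronized links. Finally, that follower has uniformly bounded speeds if one common headway is relayed with a constant per-hop latency below the smallest headway.

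## I. Introduction

Wireless Vehicle-to-Vehicle (V2V) links allow automated vehicles to follow each other closely, and the admissible gap depends on how many packets arrive. Since reception changes during a journey, one would like the gap to change with it. This paper determines what such adaptation costs.

Vehicle $0$ leads $N$ followers with positions $x_i$ and speeds $v_i$. With standstill distance $d$ and time headway $h_i(t)$, the spacing error is
$$e_i=x_i-x_{i-1}+d+h_i(t)v_i. \tag{1}$$
The Cooperative Adaptive Cruise Control (CACC) law studied in [1], for vehicles with actuation lag $\tau$, is
$$\ddot x_i=a_i,\qquad \tau\dot a_i+a_i=\hat w_iK_aa_{i-1}-K_v(v_i-v_{i-1})-K_pe_i. \tag{2}$$
Here $\hat w_i(t)$ is $1$ if the current packet is received and $0$ otherwise. Permanent loss gives Adaptive Cruise Control (ACC).

The smallest constant string stable headway is $2\tau$ for ACC and $2\tau/(1+K_a)$ for ideal CACC [2]. For the mean motion at reception rate $\gamma$, Vegamoor, Rathinam and Darbha [1] obtained
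$$h_{\min}(\gamma)=\frac{2\tau}{1+\gamma K_a}, \tag{3}$$
and an analogue for noisy links appears in [3]. It is also proved in [1] that a string stable time-invariant platoon has peak spacing errors bounded independently of $N$.

The authors of [1] observe that a receiver can measure $\gamma$, and they present (3) as a way to move gradually between CACC and ACC. They leave the update interval to the designer, and also suggest using the worst measured rate for the whole platoon. Their theorems concern a constant headway. We ask whether the uniform bound extends to a headway that is actually updated.

Earlier work on changing modes includes an estimator-based fallback [4] and switching between CACC and ACC under dwell-time conditions [5]. Headways that are varied deliberately, as part of the control design, appear in [6], [7]. The general impossibility result of [8] concerns constant spacing under disturbances. Closest in form to our first result is a remark in [9]: a bound on spacing errors *permits* speed deviations of order $\sqrt N$ behind a steady leader. We show that an adaptive headway *forces* deviations of order $N$. We know of no earlier lower bound for headways driven by link quality.

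The mechanism comes from kinematic waves, which pass one vehicle per headway [10]. If successive vehicles change headway at intervals lying between the old and new values, waves on the two sides of the change both run into it, or both run away from it. The same resonance amplifies waves in media modulated at the wave speed [11].

Our contributions are as follows:

- A trade-off between spacing error and speed that holds for every controller and every finite update interval, together with an idealized follower showing that it is sharp (Theorems 1 and 2).
- Linear growth of the spacing errors under (2), for all gains that make both extreme modes strictly string stable (Theorem 3).
- Exponential tail bounds for the speed of the idealized follower, sharp under further assumptions on the rule and the links (Theorem 4).
- A latency threshold below which a common headway gives that follower uniformly bounded speeds (Theorem 5).

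## II. Spacing Errors and Speeds under an Adaptive Headway

### A. Gilbert Channel and Headway Selection

Link $i$ sends one packet per slot. Its slots start at the times $\varphi_i+kt_s$, $k\in\mathbb Z$, and the offsets $\varphi_i$ are arbitrary unless stated otherwise. The links are independent, stationary Gilbert channels, as in [1]. A link passes from Good to Bad with probability $P\in(0,1)$ and back with probability $Q\in(0,1)$. A packet is always received in the Good state, and with probability $R\in[0,1)$ in the Bad state.

**Definition (Headway selection rule).** Fix $0<h_-<h_+$, a memory $T\ge t_s$, and an update interval $T_0$ that is a multiple of $t_s$. A rule gives $h_i(t)\in[h_-,h_+]$ as a measurable function of $(t-\varphi_i)\bmod T_0$ and of the outcomes of the slots of link $i$ that start in $(t-T,t]$. It returns $h_+$ if all these packets were lost and $h_-$ if all were received.

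An example is (3), plus any margin, evaluated at a windowed reception rate that is refreshed periodically and smoothed by a moving average. Write
$$\Delta=h_+-h_-,\qquad h_0=\tfrac12(h_++h_-).$$

In Sections II and III, the leader has speed $V>0$ after some finite time, and the initial conditions are arbitrary. Positions are locally absolutely continuous, and bounds on $v_i$ and $e_i$ are understood almost everywhere. Set
$$E_N=\max_{1\le i\le N}\limsup_{t\to\infty}|e_i|,\qquad \overline v_N=\max_{0\le i\le N}\limsup_{t\to\infty}v_i,\qquad \underline v_N=\min_{0\le i\le N}\liminf_{t\to\infty}v_i .$$

### B. A Travelling Change of Headway

Fix $\theta\in(h_-,h_+)$. A *closing front* is a schedule with $h_i(t)=h_+$ for $t<i\theta$ and $h_i(t)=h_-$ for $t>i\theta+T$. An *opening front* has $h_+$ and $h_-$ exchanged. Every small $\kappa>0$ satisfies
$$e^{\kappa\theta}\le1+\kappa h_+,\qquad e^{-\kappa\theta}\le1-\kappa h_-. \tag{4}$$
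For $\theta=h_0$ one may take $\kappa=\Delta/h_+^2$, because $\log(1+y)\ge y-y^2/2$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

**Lemma 1.** *Let $\kappa>0$ satisfy (4), and put $\Lambda=T+\Delta+2/\kappa$. Let $x_0(t)=Vt$, and let each $x_i(t)-Vt$ be bounded and Lipschitz on $\mathbb R$. Suppose that $|e_i|\le E$ outside $[i\theta,i\theta+T]$ for $1\le i\le N$.*

*(a) For a closing front, if $v_i\le V+W$ for $0\le i\le N$, then $N(V\Delta-2E)\le W\Lambda$.*

*(b) For an opening front, if $v_i\ge m$ for $0\le i\le N$, then $N(m\Delta-2E)\le(V-m)\Lambda$.*

*Proof.* For a constant $c$, put $p_i(s)=x_i(i\theta+s)+id-cs$. With $h_i$ and $e_i$ evaluated at $i\theta+s$, equation (1) becomes
$$h_ip_i'(s)+p_i(s)=p_{i-1}(s+\theta)+c(\theta-h_i)+e_i. \tag{5}$$

(a) Take $c=V$. Then $p_0=0$, each $p_i$ is bounded, $p_i'\le W$ and $W\ge0$. Let $\alpha=V(\theta-h_+)+E$. We claim that
$$p_i(s)\le i\alpha+(W/\kappa)e^{\kappa s}\quad\text{for all }s.$$
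Assume this for $i-1$. Solving (5) from $-\infty$ gives, for $s\le0$,
$$p_i(s)\le i\alpha+\frac W\kappa\,\frac{e^{\kappa\theta}}{1+\kappa h_+}\,e^{\kappa s}\le i\alpha+\frac W\kappa e^{\kappa s}.$$
For $s>0$ the claim follows from $p_i(s)\le p_i(0)+Ws$.

Next let $\alpha'=V(\theta-h_-)-E$ and $q(s)=-(W/\kappa)e^{-\kappa(s-T)}$. We claim that $r_i:=p_i-i\alpha'-q\ge0$ on $[T,\infty)$. Assume this for $i-1$. By (4), $h_-q'+q\le q(\cdot+\theta)$, so (5) gives $h_-r_i'+r_i\ge0$ on $(T,\infty)$. Also $r_i'\le W(1-e^{-\kappa(s-T)})$. Letting $s\downarrow T$ in these two inequalities gives $r_i(T)\ge0$, and the first then gives $r_i\ge0$.

The two claims yield
$$N\alpha'-W/\kappa\le p_N(T)\le p_N(0)+WT\le N\alpha+W/\kappa+WT.$$
Since $\alpha'-\alpha=V\Delta-2E$, part (a) follows.

(b) Take $c=m$, so that every $p_i$ is nondecreasing. Define
$$\Phi_-(p)=p(0)-(1-\kappa h_-)\int_{-\infty}^0\kappa e^{\kappa s}\,(p(0)-p(s))\,ds,$$
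$$\Phi_+(p)=p(T)+(1+\kappa h_+)\int_T^\infty\kappa e^{-\kappa(s-T)}(p(s)-p(T))\,ds.$$
Integrate (5) against $\kappa e^{\kappa s}$ over $s<0$. After integration by parts, the left side is $\Phi_-(p_i)$. For nondecreasing $p$, (4) gives
$$\int_{-\infty}^0\kappa e^{\kappa s}p(s+\theta)\,ds\ge p(0)-e^{-\kappa\theta}\int_{-\infty}^0\kappa e^{\kappa s}(p(0)-p(s))\,ds\ge\Phi_-(p).$$
Hence $\Phi_-(p_i)\ge\Phi_-(p_{i-1})+m(\theta-h_-)-E$.

Now integrate (5) against $\kappa e^{-\kappa(s-T)}$ over $s>T$. The left side is $\Phi_+(p_i)$, and
$$\int_T^\infty\kappa e^{-\kappa(s-T)}p(s+\theta)\,ds\le p(T)+e^{\kappa\theta}\int_T^\infty\kappa e^{-\kappa(s-T)}(p(s)-p(T))\,ds\le\Phi_+(p).$$
Hence $\Phi_+(p_i)\le\Phi_+(p_{i-1})+m(\theta-h_+)+E$.

So $\Phi_+-\Phi_-$ falls by at least $m\Delta-2E$ per vehicle. It equals $(V-m)\Lambda$ at $p_0(s)=(V-m)s$, and it is nonnegative at $p_N$. ∎

### C. A Limit for Every Controller

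A *pattern* is a choice of outcome for every slot of links $1,\dots,N$.

**Lemma 2.** *Fix a pattern. Almost surely on $\{E_N<\infty\}$, there is a motion on $\mathbb R$ with the headways of that pattern such that $x_0=Vt$, each $x_i-Vt$ is bounded and Lipschitz, $|e_i|\le E_N$, and $\underline v_N\le v_i\le\overline v_N$. If the platoon obeys (2), then so does this motion, with bounded accelerations.*

*Proof.* Given the past, each outcome of a slot has probability at least $(1-R)\min\{P,1-P,Q,1-Q\}$. By the conditional Borel–Cantelli lemma, there are almost surely multiples $t_k\to\infty$ of $T_0$ such that the outcomes, shifted by $t_k$, agree with the pattern on $[-k,k]$.

By (1), $y_i=x_i-Vt$ satisfies $h_i\dot y_i+y_i=y_{i-1}-d-h_iV+e_i$. If $E_N<\infty$, induction shows that $y_i$ and $v_i$ are eventually bounded. Under (2), so are $a_i$ and $\dot a_i$.

Along a subsequence, $y_i(t_k+\cdot)$ therefore converges locally uniformly, and its derivative converges weakly. Under (2) the convergence is locally in $C^2$. On each compact interval the shifted headways eventually equal those of the pattern, so the inequalities and equations pass to the limit. Subtracting a constant from all positions gives $x_0=Vt$. ∎

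**Theorem 1.** *Fix any headway selection rule, and put $\Lambda=T+\Delta+2h_+^2/\Delta$. Let the followers move in any manner. Then, almost surely on $\{E_N<\infty\}$,*
$$\overline v_N\ge V+\frac{N(V\Delta-2E_N)}{\Lambda},\qquad \underline v_N\le\frac{2NE_N+V\Lambda}{N\Delta+\Lambda}. \tag{6}$$

*Proof.* Take $\theta=h_0$. On link $i$, let the slots starting before $i\theta$ be lost and all others be received. Every rule turns this pattern into a closing front, and the complementary pattern into an opening front. Apply Lemma 2 to each pattern, and then Lemma 1. ∎

**Remark.** The controller may be nonlinear, centralized, or informed of all future losses. Driving at speed $V$ with the constant gap $d+h_0V$ already gives $|e_i|\le V\Delta/2$. By (6), a long platoon with bounded speeds cannot track the adaptive policy better in the worst case than one that ignores its measurements. If the policy is tracked exactly, the lowest speed tends to a standstill as $N$ grows.

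To see that (6) is sharp, fix $m\in[0,V]$ and consider the velocity-controlled follower
$$h_i(t)(v_i-m)=x_{i-1}-x_i-d-h_0m. \tag{7}$$
For $m=0$ it has $e_i\equiv0$, and we call it the *exact follower*. It is an idealization, since it has no actuation lag.

**Theorem 2.** *Let $0\le E\le V\Delta/2$ and $m=2E/\Delta$. For all headways $h_i(t)\in[h_-,h_+]$, the follower (7) satisfies*
$$E_N\le E,\qquad \underline v_N\ge\frac{2E}{\Delta},\qquad \overline v_N\le V+\frac{N(V\Delta-2E)}{h_-}.$$

*Proof.* We have $e_i=m(h_i-h_0)$, so $|e_i|\le E$. Put $U=V-m$ and $y_i=x_i-mt+i(d+h_0m)$. Then $h_i\dot y_i+y_i=y_{i-1}$.

Initial conditions are forgotten as $t\to\infty$, so it suffices to treat the solution on $\mathbb R$ with $y_0=Ut$ and $y_i-Ut$ bounded. By comparison, $U(t-ih_+)\le y_i\le U(t-ih_-)$. The difference $g_i=y_{i-1}-y_i=h_i\dot y_i$ obeys $\dot g_i=\dot y_{i-1}-g_i/h_i$, so it is nonnegative by induction. Thus $0\le g_i\le U(h_-+i\Delta)$, which gives $m\le v_i\le V+iU\Delta/h_-$. ∎

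Thus $2E/\Delta$ is exactly the best speed floor as $N\to\infty$. The least possible overspeed is $N(V\Delta-2E)$ times a factor between $1/\Lambda$ and $1/h_-$.

## III. Lossy One-Predecessor Lookup with an Adaptive Headway

Theorem 1 leaves open whether (2) might keep the spacing errors bounded while the speeds grow. We show that it does not. For positive gains, the two extreme modes have transfer functions
$$H_+(\lambda)=\frac{K_v\lambda+K_p}{D_+(\lambda)},\qquad H_-(\lambda)=\frac{K_a\lambda^2+K_v\lambda+K_p}{D_-(\lambda)},$$
where $D_\pm(\lambda)=\tau\lambda^3+\lambda^2+(K_v+K_ph_\pm)\lambda+K_p$.

**Theorem 3.** *Suppose that $D_\pm$ are Hurwitz and that $|H_\pm(j\omega)|<1$ for $\omega\ne0$. There is $c>0$, depending only on $\tau$, the gains, $h_\pm$ and $T$, such that for every selection rule and every $N\ge2$ the platoon (2) satisfies*
$$E_N\ge cNV\quad\text{almost surely.}$$

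*Proof.* The constants $c,C$ below depend only on the listed quantities.

Take $\theta=h_0$ and the pattern that gave the closing front in Theorem 1. For $t<0$ all vehicles are in the stable ACC mode. A solution on $\mathbb R$ with bounded deviations is therefore at equilibrium for $t<0$, and is unique.

For this solution let $\nu_i(s)=v_i(i\theta+s)-V$. Each $\nu_i$ vanishes for $s\le-i\theta$ and decays exponentially as $s\to\infty$. Comparing the initial and final equilibria gives
$$\int_{\mathbb R}\nu_i=iV\Delta. \tag{8}$$

*Step 1: the speed deviation stays near the front.* For small $\sigma>0$,
$$\rho:=\max\Big\{\sup_\omega e^{\sigma\theta}|H_+(\sigma+j\omega)|,\ \sup_\omega e^{-\sigma\theta}|H_-(-\sigma+j\omega)|\Big\}<1.$$
Near $\omega=0$ this follows from $|H_\pm(j\omega)|\le1$, $(\log H_\pm)'(0)=-h_\pm$ and $h_-<\theta<h_+$. Elsewhere it follows from the strict inequality and uniform continuity. Fix such a $\sigma$, smaller than the stability margins of $D_\pm$.

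Let $J=[-2-\theta,T+2+\theta]$ and $A_i=\|\nu_i\|_{L^2(J)}$. Write $n_\pm$ for the numerator of $H_\pm$. For $s<0$, differentiating (2) gives $D_+(\partial)\nu_i=n_+(\partial)\nu_{i-1}(\cdot+\theta)$.

Take a smooth $\chi$ equal to $1$ on $s\le-2$ and to $0$ on $s\ge-1$. In the sense of distributions,
$$D_+(\partial)(\chi\nu_i)=n_+(\partial)\big[(\chi\nu_{i-1})(\cdot+\theta)\big]+\sum_{k=0}^2\partial^kb_k,$$
where the $b_k$ are supported in $J$ and $\|b_k\|_2\le C(A_i+A_{i-1})$. Plancherel's theorem on the line $\operatorname{Re}\lambda=\sigma$ gives
$$\|e^{-\sigma s}\chi\nu_i\|_2\le\rho\|e^{-\sigma s}\chi\nu_{i-1}\|_2+C(A_i+A_{i-1}).$$
The same argument applies for $s>T$, with $H_-$, the weight $e^{\sigma s}$, and a cutoff rising from $0$ to $1$ on $[T+1,T+2]$.

Choose $n\le N-1$ with $A_n=A:=\max_{i\le N-1}A_i$. Since $\nu_0=0$, iteration gives
$$\|e^{\sigma|s|}\nu_i\|_2\le CA\qquad(i\le N-1). \tag{9}$$
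By (8) and the Cauchy–Schwarz inequality, $A\ge cNV$.

*Step 2: a derivative bound.* The quantity $x_{i-1}-x_i-d$ tends to $h_+V$ in the past and to $h_-V$ in the future. Its derivative is $\nu_{i-1}(s+\theta)-\nu_i(s)$. So (1) and (9) give $\|e_i\|_2\le C(A+V)\le CA$.

Put $B=\max_{i\le N-1}\|a_i\|_2$. By (2), $\|\dot a_i\|_2\le C(A+B)$. Integration by parts gives $\|a_i\|_2^2\le\|\nu_i\|_2\|\dot a_i\|_2$. Hence $B^2\le CA(A+B)$, and $B\le CA$.

It follows that $\nu_n/A$ lies in the set
$$\mathcal K=\{\nu:\ \|e^{\sigma|s|}\nu\|_2\le C,\ \|\nu'\|_2\le C,\ \|\nu\|_{L^2(J)}=1\}.$$
This set is compact in $L^2(\mathbb R)$ and does not contain $0$.

*Step 3: the next vehicle.* Change the pattern so that link $n+1$ loses every packet. This does not affect vehicles $0,\dots,n$. Up to a time shift, $e_{n+1}$ is now the response to $\nu_n$ of
$$G(\lambda)=\frac{(1+h_+\lambda)H_+(\lambda)-1}{\lambda}=\frac{\lambda(K_vh_+-1-\tau\lambda)}{D_+(\lambda)}.$$
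This filter is stable, strictly proper, and nonzero at $j\omega$ for $\omega\neq0$. So $\nu\mapsto\|G\nu\|_\infty$ is continuous on $L^2$ and vanishes only at $0$. It has a positive minimum on $\mathcal K$, and therefore $\|e_{n+1}\|_\infty\ge cA\ge c'NV$. Lemma 2, applied to the changed pattern, completes the proof. ∎

**Remark.** With a constant headway and the same losses, $E_N=0$ whenever the vehicles are individually stable. The growth is thus caused by the adaptation. A longer memory may reduce $c$, but cannot make it zero.

## IV. Likelihood of Large Speeds

Theorems 1 and 3 concern an infinite horizon, and the patterns they use are rare. We now ask how likely a large speed is at a given time.

Consider the exact follower on $\mathbb R$, behind a leader of constant speed $V$. The results carry over to (7) with $m<V$ on replacing $v_i$ and $V$ by $v_i-m$ and $V-m$. Since $(h_iv_i)^{\cdot}=v_{i-1}-v_i$,
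$$v_i(t)=\int_{-\infty}^tk_i(s,t)v_{i-1}(s)\,ds,\qquad k_i(s,t)=\frac1{h_i(t)}\exp\Big(-\int_s^t\frac{du}{h_i(u)}\Big). \tag{10}$$
For fixed $s$, the kernel $k_i(s,\cdot)$ is a probability density on $(s,\infty)$, and
$$h_+^{-1}e^{-(t-s)/h_-}\le k_i(s,t)\le h_-^{-1}e^{-(t-s)/h_+}. \tag{11}$$

So $v_N/V$ is the density of a random walk in a space-time random environment. For related lattice walks, such densities and their second moments are studied in [12], [13]. We need exponential moments. From here on, the constants $c,C>0$ may depend on the rule and the channel, but not on $N$, $t$, $V$ or the offsets.

**Theorem 4.** *For the exact follower behind a leader of constant speed $V$, the following hold.*

*(a) For every rule, and all $N$, $t$ and $M\ge1$,*
$$\mathbb P\Big(\sup_{[t,t+1]}v_N\ge MV\Big)\le Ce^{-cM}.$$

*(b) Suppose also that $P+Q\le1$, that the offsets are independent and uniform on $[0,T_0)$, and that the rule is monotone, meaning that losing an additional packet never lowers the headway. Then*
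$$\mathbb P(v_N(t)\ge MV)\ge e^{-CM}\qquad(1\le M\le c\sqrt N).$$
*Moreover, for fixed $t$, with probability tending to $1$ as $N\to\infty$,*
$$cV\log N\le\max_{i\le N}v_i(t)\le CV\log N.$$

The proof rests on the following estimate. Let $\pi_i=\mathbb Ev_i/V$, for fixed offsets. Link $i$ is independent of $v_{i-1}$, so $\pi_i(t)=\int\mathbb Ek_i(s,t)\,\pi_{i-1}(s)\,ds$. By induction, $\pi_i$ is $T_0$-periodic with average $1$. By (11), $c\le\pi_i\le C$.

**Lemma 3.** *There is a constant $\beta>0$ such that, for every bounded interval $J$ and $\varsigma=\pm1$,*
$$\mathbb E\exp\Big(\frac{\varsigma\beta}V\int_Jv_N\Big)\le\exp\Big(\beta\big(\varsigma+\tfrac14\big)\int_J\pi_N\Big).$$

*Proof.* Write $(S_if)(s)=\int k_i(s,t)f(t)\,dt$. Put $f_N=\mathbf 1_J$ and $f_{i-1}=S_if_i$. Then $0\le f_i\le1$, the function $f_i$ is independent of link $i$, and $V\int f_0=\int_Jv_N$. Define
$$Z_i=\int\big(\varsigma f_i+\tfrac14f_i^2\big)\pi_i.$$
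Since $Z_0\ge\varsigma\int f_0$, it suffices to prove $\mathbb E[e^{\beta Z_{i-1}}\mid f_i]\le e^{\beta Z_i}$. Fix $f=f_i$. With $\hat f$ its Fourier transform, let
$$\mathcal D=\int\frac{\omega^2}{1+\omega^2}|\hat f(\omega)|^2\,d\omega.$$

*Mean.* We have $\mathbb E\int(S_ig)\pi_{i-1}=\int g\pi_i$ for $g=f$ and for $g=f^2$. By (11), the variance of $f$ under $k_i(s,\cdot)$ satisfies
$$S_i(f^2)(s)-(S_if)^2(s)\ge c\int_0^1\!\!\int_0^1\big(f(s+u)-f(s+u')\big)^2du\,du'.$$
By Plancherel's theorem, the integral of the right side over $s$ is at least $c\mathcal D$. Hence $\mathbb EZ_{i-1}\le Z_i-c\mathcal D$.

*Fluctuation.* The function $F=S_if$ solves $F-h_iF'=f$. If $h_i$ is replaced by $\tilde h_i$, then $F-\tilde F=\tilde S_i[(h_i-\tilde h_i)F']$. By (11),
$$h_-|F'(s)|\le|F(s)-f(s)|\le q(s):=h_-^{-1}\int_0^\infty e^{-u/h_+}|f(s+u)-f(s)|\,du,$$
and $q$ does not depend on the link.

Changing the outcome of slot $b$ changes $h_i$ only on an interval $I_b$ of length $T$. So changing any set of outcomes changes $Z_{i-1}$ by at most the sum of the corresponding numbers $c_b=C\int_{I_b}q$. The intervals $I_b$ have bounded overlap. Therefore $\sum c_b<\infty$ and, by Cauchy–Schwarz and Plancherel,
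$$\sum_bc_b^2\le C\|q\|_2^2\le C\int_0^\infty e^{-u/h_+}\|f(\cdot+u)-f\|_2^2\,du\le C\mathcal D.$$

We now use the coupling argument for concentration of Markov chains [14]. Two copies of the channel that differ at slot $b$ can be coupled to differ at slot $l\ge b$ with probability at most $\varrho^{l-b}$, where $\varrho=|1-P-Q|<1$. When the slots are revealed in order, the $b$-th martingale increment of $Z_{i-1}$ is thus at most $\sum_{l\ge b}c_l\varrho^{l-b}$ in modulus. The squares of these bounds sum to at most $(1-\varrho)^{-2}\sum c_b^2$.

Hoeffding's lemma gives
$$\mathbb Ee^{\beta Z_{i-1}}\le\exp\big(\beta Z_i-c\beta\mathcal D+C\beta^2\mathcal D\big).$$
Taking $\beta=c/C$ finishes the proof. ∎

*Proof of Theorem 4(a).* The product $g=h_Nv_N$ is nonnegative and satisfies $\dot g\ge-g/h_-$. Hence $\sup_{[t,t+1]}v_N\le C\int_t^{t+2}v_N$. Apply Lemma 3 with $\varsigma=1$, and then Markov's inequality. ∎

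Part (b) is proved in the Appendix.

**Remark.** By a union bound, the peak speed of $N$ exact followers over a horizon $\mathcal T\ge2$ is $O(V\log(N\mathcal T))$ with high probability. The linear growth in Theorem 1 therefore takes exponentially long to appear for this follower. Under the assumptions of (b), logarithmic growth is present at any given instant.

## V. A Common Headway for the Platoon

Suppose instead that one headway signal $\eta(t)\in[h_-,h_+]$ is relayed down the string with a constant latency $\theta$ per hop, so that $h_i(t)=\eta(t-i\theta)$. If $h_-<\theta<h_+$, a single change of $\eta$ between its extreme values is a front. Lemma 1 then applies to every controller. A faster relay removes the obstruction.

**Theorem 5.** *Let $0\le\theta<h_-$, let $\eta$ be measurable, and let the leader's speed stay in $[V_1,V_2]$ with $V_1\ge0$. Then the exact followers (10) satisfy, for all $i$ and $t$,*
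$$V_1\frac{h_--\theta}{h_+-\theta}\le v_i(t)\le V_2\frac{h_+-\theta}{h_--\theta}.$$

*Proof.* The map
$$\psi\mapsto\frac1{\eta(s)}\Big(1+\int_s^{s+\theta}\psi\Big)$$
is a contraction in the supremum norm. It preserves the set $(h_+-\theta)^{-1}\le\psi\le(h_--\theta)^{-1}$, so it has a fixed point $\psi$ there.

The functions $\psi_i(t)=\psi(t-i\theta)$ are bounded and satisfy $(h_i\psi_i)^{\cdot}=\psi_{i-1}-\psi_i$. They therefore obey (10). The inequality
$$V_1(h_--\theta)\psi_i\le v_i\le V_2(h_+-\theta)\psi_i$$
holds for $i=0$, and it propagates because $k_i\ge0$. The bounds on $\psi$ give the result. ∎

## VI. Numerical Example

We evaluate (6) with the values $\tau=0.37$ s, $K_a=0.8$ and $V=25$ m/s used in [1]. After rounding, (3) gives $h_+=0.74$ s and $h_-=0.41$ s. With a memory of $T=1$ s we have $\Lambda\le4.65$ s, and $V\Delta/2\approx4.1$ m. The entries below are long-run bounds that hold for every controller.

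| $N$ | If $E_N\le1$ m, $\overline v_N$ is at least | If $E_N\le1$ m, $\underline v_N$ is at most | If $\overline v_N\le30$ m/s, $E_N$ is at least |
|---|---|---|---|
| 6 | 33.0 m/s | 19.4 m/s | 2.18 m |
| 20 | 51.8 m/s | 13.9 m/s | 3.54 m |
| 100 | 159.4 m/s | 8.4 m/s | 4.00 m |

The restriction is already substantial for six followers, the platoon size simulated in [1].

## VII. Conclusion

The uniform error bound of [1] cannot be extended to vehicles that select their headways from their own links, whatever finite update interval is used. With bounded speeds, the best worst-case spacing error of a long platoon tends to $V\Delta/2$, which is achieved without adapting at all. Under the three-gain law with strictly string stable extreme modes, the error grows at least linearly with the platoon length.

A headway formula such as (3) should therefore come with a protocol for changing the headway. Theorem 5 supplies one for the idealized follower. We have not proved Theorem 4 or Theorem 5 for the law (2), and both extensions remain open.

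## Appendix: Proof of Theorem 4(b)

We bias the links so that they funnel a random walk into a short interval, and we bound the relative entropy of the bias.

**The walk.** Given the links, a walker crossing link $i$ moves from time $s$ to time $s+\zeta$, with density $k_i(s,\cdot)$. Uniform offsets make $h_i$ stationary, so $\mu=\mathbb E\zeta$ does not depend on $s$. By (11), $\zeta$ has a uniformly bounded second moment.

**Coding the channel.** Since $P+Q\le1$, a link can be generated from independent letters, one per slot. A letter resets the state to Bad with probability $P$, resets it to Good with probability $Q$, and otherwise keeps it. It also carries the coin that decides reception in the Bad state.

Let $\mathsf b$ be the letter "reset to Bad, coin fails" and $\mathsf g$ the letter "reset to Good, coin fails". Both have positive probability. By monotonicity, replacing a letter by $\mathsf b$ can only raise the headways, and replacing it by $\mathsf g$ can only lower them.

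Group the slots into blocks of length $\ell\ge T+2$, where $\ell$ is a multiple of $T_0$. We may take the offset of this grid uniform on $[0,\ell)$ without changing the law of the link.

**The bias.** Let $c_1>0$ be the constant in (12) below, and let $K\ge1$ and the integer $n_0\ge\max\{2,1/c_1\}$ be constants to be chosen. For a large integer $L$, put
$$r_n=\min\{c_1n,\ KL^{1/5}n^{2/5}\}.$$
Label consecutive links, moving away from the leader, by $n=L^2,L^2-1,\dots,n_0+1$. On link $n$, measure time from the centre $t_*-n\mu$, where $t_*$ is fixed below.

Consider each block contained in $[-r_n-\ell,0]$ or in $[0,r_n+\ell]$, and let $y$ be the distance from the centre to its far end. Independently, with probability $\delta=\min\{1,y/(c_1n)\}$, overwrite the block with $\mathsf b$'s in the first case and with $\mathsf g$'s in the second. Call the resulting law $\tilde{\mathbb P}$.

Given the offsets, each block contributes at most $C\delta^2$ to the relative entropy, by the $\chi^2$ bound. Since $r_n\ge1$, the total is
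$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le C\sum_n\frac{r_n^3}{n^2}\le CK^3L^{3/5}\sum_{n\le L^2}n^{-4/5}\le 5CK^3L.$$

**The drift.** Let the walker enter link $n$ at $x$, where $\ell\le|x|\le r_n$. With probability $(\ell-T-1)/\ell$, one block contains $[x-T,x+1]$. Independently, with a fixed positive probability, that block originally consists entirely of the letter opposite to the one that would overwrite it.

On this event, overwriting switches the headway on $[x,x+1]$ from one extreme to the other. This changes the mean step, toward the centre, by at least
$$\int_0^1\big(e^{-u/h_+}-e^{-u/h_-}\big)\,du>0.$$
By monotonicity, all other overwriting on the same side of the centre acts in the same direction.

Overwriting on the opposite side changes the mean step by at most $Ce^{-c|x|}$. Indeed, for $x<0$ the walker must reach the centre to be affected. For $x>0$ it is affected only if no slot starting in $[0,x-T]$ resets the state.

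Let $c_1$ be the product of the two probabilities above and the displayed integral. It depends only on the rule and the channel. The block containing $x$ has $\delta\ge|x|/(c_1n)$, so
$$\operatorname{sgn}(x)\,(\tilde{\mathbb E}\zeta-\mu)\le-c_1\frac{|x|}{c_1n}+Ce^{-c|x|}. \tag{12}$$

Let $X_n$ be the position of the walker relative to $t_*-n\mu$, so that $X_{n-1}=X_n+\zeta-\mu$. For all $|x|\le r_n$, (12) gives
$$\tilde{\mathbb E}[X_{n-1}^2\mid X_n=x]\le(1-2/n)x^2+C_1.$$
The range $|x|<\ell$ is absorbed into $C_1$, which does not depend on $K$, $n_0$ or $L$. Since $r_{n-1}\ge(1-1/n)r_n$,
$$\tilde{\mathbb E}\big[X_{n-1}^2/r_{n-1}^2\mid X_n=x\big]\le x^2/r_n^2+C_1/r_{n-1}^2.$$

Start with $|X_{L^2}|\le L$, and note that $r_{L^2}=KL$ for large $L$. Stop the walk when $|X_n|>r_n$. By Markov's inequality, this happens at some $n\ge n_0$ with probability at most
$$\frac1{K^2}+C_1\sum_{n=n_0}^{L^2}\frac1{r_n^2}\le\frac1{K^2}+C_1\Big(\frac1{c_1^2(n_0-1)}+\frac5{K^2}\Big).$$
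Fix $K$ and $n_0$ so that this is at most $1/2$.

**From the walk to the speed.** Let vehicle $j$ be the one just ahead of the biased links, and let $j'=j+L^2-n_0$. Put
$$J=t_*-L^2\mu+[-L,L],\qquad I=t_*-n_0\mu+[-c_1n_0,c_1n_0],$$
and choose $t_*$ so that $I$ ends at $t$. The function $f=S_{j+1}\cdots S_{j'}\mathbf 1_I$ takes values in $[0,1]$. We have just shown that $\tilde{\mathbb E}f\ge1/2$ on $J$. By (10),
$$\int_Iv_{j'}\ge\int_Jfv_j.$$

Condition on links $1,\dots,j$. The ratio $\int_Jfv_j\big/\int_Jv_j$ lies in $[0,1]$ and has $\tilde{\mathbb P}$-mean at least $1/2$. It is therefore at least $1/4$ with $\tilde{\mathbb P}$-probability at least $1/3$. The standard entropy inequality
$$\tilde{\mathbb P}(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$$
shows that this event has $\mathbb P$-probability at least $e^{-CL}$. By (11), $v_{j'+1}(t)\ge c\int_Iv_{j'}$.

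Call the index $j$ *good* if $\int_Jv_j\ge LV$. We have proved that, for a constant $c_2>0$,
$$\mathbb P\big(v_{j'+1}(t)\ge c_2LV\mid\text{links }1,\dots,j\big)\ge e^{-CL}\quad\text{if }j\text{ is good}. \tag{13}$$
For any offsets, $\int_J\pi_j\ge2L-T_0$. Lemma 3 with $\varsigma=-1$ therefore gives
$$\mathbb P(j\text{ is not good})\le Ce^{-\beta L/2}. \tag{14}$$

**The tail bound.** Take $j'+1=N$, and let $L$ be the least sufficiently large integer with $c_2L\ge M$. For $1\le M\le c\sqrt N$ with $c$ small, we have $L^2\le N$, so $j\ge0$. Then (13) and (14) give $\mathbb P(v_N(t)\ge MV)\ge e^{-C'M}$.

**The maximum.** Take $L=\lfloor\varepsilon\log N\rfloor$, and split the links into $B=\lfloor N/L^2\rfloor$ consecutive groups of $L^2$ links each. By (14) and Markov's inequality, with probability tending to $1$ at least half of the groups are preceded by a good index.

Reveal the groups in order and apply (13) to each. The probability that at least $B/2$ of them are preceded by a good index, and yet no vehicle reaches speed $c_2LV$ at time $t$, is at most $(1-e^{-CL})^{B/2}$. This tends to $0$ when $\varepsilon<1/C$. The upper bound on the maximum follows from part (a) and a union bound. ∎
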